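\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,fullpage,amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Es}{\widetilde{\mathbb{E}}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\tX}{\widetilde{X}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}

\begin{document}

\title{Certifying R\'enyi Information Bounds for Arbitrary Selection Rules\\ with a Sublinear Holdout}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Information theoretic bounds on the error of a statistic selected from $m$ i.i.d.\ observations depend on the unknown data distribution, so they cannot be reported as error bars. We show that a vanishing fraction of extra data removes this obstacle. For $[0,1]$-valued statistics and any known selection rule, we use $2r$ holdout points, $r\le m$, to construct a confidence interval that is valid for every distribution. At a fixed confidence level its expected length is $O(\sqrt{(1+\cI)/m}+(1+\cI)/r)$, where $\cI$ is the unknown evaluated conditional information of any fixed R\'enyi order $q>1$. The usual holdout interval has length of order $1/\sqrt r$. It follows that $O(m^{2/3})$ holdout points always suffice to match the information bound, and that $O(\sqrt{m\ln m})$ suffice to reach length $O(\sqrt{\ln m/m})$ when $\cI=O(\ln m)$. We prove that some rules require $\Omega(\sqrt{m/\ln m})$ points, and that the length bound is false for Shannon information. We also treat nonnegative statistics under Orlicz conditions that imply finite variance. The construction is explicit, but it is not computationally efficient in general.
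\end{abstract}

\section{Introduction}

Let $S=(X_1,\ldots,X_m)$ be an i.i.d.\ sample from an unknown law $P$, and let $\{f_t\}_{t\in\mathcal T}$ be a family of statistics with values in $[0,1]$. Put
\begin{align}
\mu_t=\E[f_t(X_1)],\qquad Z_t=\frac1m\sum_{a=1}^m f_t(X_a)-\mu_t .
\end{align}
A selection rule is a Markov kernel $P_{T|S}$. In learning theory, $f_t$ is the loss of hypothesis $t$, the rule is the learning algorithm, and $\mu_T$ is the risk of its output. We start from two known inequalities for finite $\mathcal T$.

\begin{lemma}\label{lem.shannon}\cite{RZ,XR}
With $I(S;T)$ the mutual information and $H(T)$ the Shannon entropy,
\begin{align}
|\E[Z_T]|\le\sqrt{\frac{I(S;T)}{2m}}\le\sqrt{\frac{H(T)}{2m}}.
\end{align}
\end{lemma}

The second is an uncentered form of the $p$-norm inequality of Jiao, Han and Weissman. Here and below, $1<q<\infty$ and $1/p+1/q=1$.

\begin{lemma}\label{lem.jhw}\cite{JHW}
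If $\norm{Z_t}_p\le\sigma$ for all $t$, then
\begin{align}
|\E[Z_T]|\le\sigma\, e^{I_q(S;T)/p},\qquad\text{where } I_q(S;T)=p\ln\sum_t\norm{P_{T|S}(t|S)}_q .
\end{align}
\end{lemma}

The quantity $I_q(S;T)$ is Sibson's information~\cite{Sibson}; see~\cite{EGI} for its use in learning. Both lemmas improve on the classical maximal inequalities when $T$ is nearly deterministic. Conditioning on a supersample, as in~\cite{SZ}, gives a smaller quantity $\cI_q$, which we define in Section~\ref{sec.prelim}. It is finite for every rule and every index set, and it is also controlled by VC dimension and by compression size. It satisfies the following bound, of a type found in~\cite{HD}.

\begin{lemma}\label{lem.oracle}
With probability at least $1-\alpha$,
\begin{align}
|Z_T|\le\sqrt{\frac{2(\cI_q+p\ln(2/\alpha))}{m}} .
\end{align}
\end{lemma}

None of these bounds can be reported by the analyst. They depend on $P$, and the analyst sees one sample and one value of $T$. Suppose that $2r$ further independent observations from $P$, the \emph{holdout}, are available. Let $\cC$ be an interval computed from $S$, $T$, the holdout and independent randomness, with full knowledge of the statistics and of the rule. We call $\cC$ \emph{honest} at level $\alpha$ if
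\begin{align}
\PP(\mu_T\in\cC)\ge1-\alpha\qquad\text{for every }P .
\end{align}
We ask how large $r$ must be for an honest interval to be as short as the one in Lemma~\ref{lem.oracle}, at every $P$ at once. Averaging $f_T$ over the holdout gives length $|\cC|$ of order $1/\sqrt r$. For a rule of bounded information, this method needs a holdout comparable in size to $S$.

Earlier work approaches the question from several sides. For Gaussian processes, the largest bias for a given law of $T$ is now known up to constants~\cite{Liu}, but that law is not observed. The coverage correction for black-box selection in~\cite{Banerjee} also depends on $P$. PAC-Bayes bounds are computable once a prior is fixed, whereas the prior that gives the information bound depends on $P$. Catoni~\cite{Catoni} makes such bounds empirical for Gibbs priors, and~\cite{DR,DHGAR} learn a prior privately or from part of the data. Locally simultaneous inference~\cite{ZF1} corrects only for selections that are plausible in view of the data, and sharper methods of this kind exist when $T$ is the index of the largest statistic~\cite{ZF2,Eff}. Without a holdout, some algorithms admit no tight generalization bound, although sufficiently stable ones do~\cite{GNSW}. We know of no earlier distribution-free interval that matches an information bound for an arbitrary rule with $r=o(m)$.

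This paper constructs such an interval. For fixed $q$ and $\alpha$, the results are as follows.
\begin{enumerate}
\item For every rule there is an honest interval with
\begin{align}
\E|\cC|\lesssim\sqrt{\frac{1+\cI_q}{m}}+\frac{1+\cI_q}{r}
\end{align}
at every $P$ (Theorem~\ref{thm.main}). The holdout thus enters at the rate $1/r$. A holdout of order $m^{2/3}$ matches Lemma~\ref{lem.oracle} whatever $\cI_q$ is (Corollary~\ref{cor.twothirds}). For nonnegative statistics under an Orlicz condition that implies finite variance, $1/r$ is replaced by $\psi^{-1}(r)/r$ (Corollary~\ref{cor.orlicz}).
\item For $\alpha\le1/4$, the rates $1/r$ and $\psi^{-1}(r)/r$ cannot be improved in general, even at laws under which $T$ takes only polynomially many values (Theorem~\ref{thm.holdout}). At logarithmic information, the holdout size needed in the worst case is therefore $\sqrt m$ up to logarithmic factors.
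\item For $\alpha\le1/20$, the R\'enyi order cannot be lowered to one. For some rules, honest intervals beat the usual holdout interval by at most a logarithmic factor at a law with $H(T)\le\ln m$ (Theorem~\ref{thm.shannon}).
\end{enumerate}
So the information measure in Lemma~\ref{lem.jhw}, which arose there from heavy tails, can be certified with a small holdout. The one in Lemma~\ref{lem.shannon} cannot, even for bounded statistics.

Section~\ref{sec.prelim} defines $\cI_q$, and Section~\ref{sec.main} states, proves and discusses the main results. Appendix~\ref{sec.aux} contains two auxiliary lemmas. Appendix~\ref{sec.known} proves Lemmas~\ref{lem.jhw}--\ref{lem.info}.

\section{Preliminaries}\label{sec.prelim}

All spaces are standard Borel, and $(t,x)\mapsto f_t(x)$ is measurable. We write $x_+=\max\{x,0\}$. The letter $K$ denotes universal constants.

The \emph{supersample experiment}~\cite{SZ} is the following. Let $\tX=(\tX_{a,u})_{1\le a\le m,\,u\in\{0,1\}}$ be i.i.d.\ with law $P$, and let $U$ be independent of $\tX$ and uniform on $\{0,1\}^m$. Set $S=(\tX_{a,U_a})_a$ and $S^*=(\tX_{a,1-U_a})_a$. Draw $T$ from $P_{T|S}$, and record the array
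\begin{align}
F=\big(f_T(\tX_{a,u})\big)_{a,u}.
\end{align}
We write $\Es$ for expectation in this experiment. Note that $S^*$ is independent of $(S,T)$.

A \emph{prior} is a kernel $\Pi(dF|\tX)$, which may depend on $P$, such that almost surely $P_{F|\tX,U}$ has a density $g(\tX,U,\cdot)$ with respect to $\Pi(\cdot|\tX)$. The \emph{evaluated conditional information of order $q$} is
\begin{align}\label{eq.defI}
\cI_q=\inf_\Pi D(\Pi),\qquad D(\Pi)=\frac1{q-1}\ln\Es\big[g(\tX,U,F)^{q-1}\big].
\end{align}
Since $D(\Pi)$ is a R\'enyi divergence, it is nonnegative and obeys the data processing inequality~\cite{vEH}. The prior $P_{F|\tX}$ shows that $\cI_q\le m\ln2$.

Let $\E^\circ$ denote expectation when $F$ is drawn from $\Pi(\cdot|\tX)$ instead, so that $U$ is independent of $(\tX,F)$. Then $\E^\circ[g^q]=e^{(q-1)D(\Pi)}$. By H\"older's inequality, every function $\Psi$ of $(\tX,U,F)$ satisfies
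\begin{align}\label{eq.holder}
\Es\big[e^{\Psi/p}\big]=\E^\circ\big[g\,e^{\Psi/p}\big]\le e^{D(\Pi)/p}\big(\E^\circ[e^{\Psi}]\big)^{1/p}.
\end{align}

The following bounds are standard. The sets that appear in them may depend on $P$ and need not be known.

\begin{lemma}\label{lem.info}
\begin{enumerate}
\item[(a)] If $T$ lies almost surely in a finite set of size $n$, then
\[
\cI_q\le I_q(S;T)\le p\ln\sum_tP_T(t)^{1/q}\le\ln n .
\]
\item[(b)] If $f_T$ lies almost surely in a class of $\{0,1\}$-valued functions of VC dimension $d$, then $\cI_q\le d\ln(2m+1)$.
\item[(c)] If $T$ is a fixed function of at most $d$ sample points chosen by the rule, then $\cI_q\le d\ln(2m+1)$.
\end{enumerate}
\end{lemma}

An Orlicz function is a convex function $\psi:[0,\infty)\to[0,\infty]$ with $\psi(0)=0$ that is neither identically $0$ nor identically $\infty$ on $(0,\infty)$. We set $\psi^{-1}(y)=\inf\{x\ge0:\psi(x)>y\}$, which is positive and finite for $y>0$.

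\section{Main results}\label{sec.main}

Define
\begin{align}
\Gamma_q=p\left(\cI_q+\ln\frac{4p}{\alpha}\right).
\end{align}

\begin{theorem}\label{thm.main}
Let $1\le r\le m$, $\alpha\in(0,1)$ and $v\in(0,1]$. For every family of $[0,1]$-valued statistics and every selection rule, there is an interval $\cC$ that uses $2r$ holdout points, is honest at level $\alpha$, and has the following property. For every $P$ with $\sup_t\E[f_t(X_1)^2]\le v$ and every $q>1$,
\begin{align}\label{eq.main}
\E|\cC|\le K\left(\sqrt{\frac{v\,\Gamma_q}{m}}+\frac{\Gamma_q}{r}\right).
\end{align}
The interval does not depend on $q$. The choice $v=1$ puts no condition on $P$.
\end{theorem}

We use the holdout to perturb the sample. We insert a few holdout points on which $f_T$ is large. We then count the ways of undoing such a perturbation after which the rule returns an output that could have caused it. This count takes the place of the number of candidates in a union bound. Dividing by a multiplicity is the device of Karp and Luby~\cite{KL}, and the product $W$ below resembles the betting statistics of~\cite{WR}.

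\begin{proof}
\emph{Step 1: an upper confidence limit.}
Fix $\kappa\in(0,1/2]$ and $\beta\in(0,1)$. Put $\lambda=\kappa r$, $b=\lfloor m/r\rfloor$ and $m_0=rb$, so that $m_0\ge\max\{r,m/2\}$. Independently of the data, split $\{1,\ldots,m_0\}$ uniformly at random into $r$ blocks of size $b$. We condition on this partition except where we average over it explicitly. Let $\bar f_\ell$ be the mean of $f_T(X_a)$ over block $\ell$. Call the holdout points $A_\ell,A'_\ell$, $1\le\ell\le r$.

Independently for each $\ell$, draw a bit $B_\ell$ that equals $1$ with probability $\kappa f_T(A_\ell)$, and proceed as follows.
\begin{itemize}
\item If $B_\ell=1$, draw $J_\ell$ uniformly from block $\ell$. Set $(Y_\ell,R_\ell)=(A_\ell,X_{J_\ell})$, and draw $V_\ell$ uniformly from $[0,\kappa f_T(Y_\ell))$.
\item If $B_\ell=0$, draw $J_\ell$ from block $\ell$ with $\PP(J_\ell=j)$ proportional to $1-\kappa f_T(X_j)$. Set $(Y_\ell,R_\ell)=(X_{J_\ell},A'_\ell)$, and draw $V_\ell$ uniformly from $[\kappa f_T(Y_\ell),1]$.
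\end{itemize}
For $c\in\{0,1\}^r$, let $S^c$ be the sample obtained from $S$ by putting, at each position $J_\ell$, the point $Y_\ell$ if $c_\ell=0$ and the point $R_\ell$ if $c_\ell=1$. Let $\omega=(S^0,R,J,V)$. Every $S^c$ is a function of $\omega$, and $S^B=S$. For $t\in\mathcal T$, define $B(t,\omega)\in\{0,1\}^r$ by
\begin{align}
B(t,\omega)_\ell=\one\big(V_\ell<\kappa f_t(Y_\ell)\big).
\end{align}
By construction, $B(T,\omega)=B$. Set
\begin{align}
N=N(\omega)&=\sum_{c\in\{0,1\}^r}P_{T|S}\big(\{t:B(t,\omega)=c\}\,\big|\,S^c\big),\label{eq.N}\\
W(x)&=\prod_{\ell:B_\ell=0}\frac{1-\kappa\bar f_\ell}{1-\kappa x},\qquad x\in[0,1].
\end{align}
Both are observable. Our upper confidence limit is
\begin{align}
\mu^+=\sup\{x\in[0,1]:W(x)\le N/\beta\},\qquad\sup\emptyset=0 .
\end{align}
In the analysis we write $W=W(\mu_T)$. Note that $2^{-r}\le W\le2^r$ and $N\le2^r$.

\medskip
\emph{Step 2: coverage.}
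Let $Q$ be the law under which the entries of $S^0$ and $R$ have law $P$, each $J_\ell$ is uniform on its block, each $V_\ell$ is uniform on $[0,1]$, and all of these are independent. We claim that for every measurable $\varphi\ge0$,
\begin{align}\label{eq.com}
\E\big[W\varphi(\omega,B,T)\big]=\E_Q\left[\sum_c\int\one\big(B(t,\omega)=c\big)\,\varphi(\omega,c,t)\,P_{T|S}(dt|S^c)\right].
\end{align}
Fix $c$, and let $O_\ell$ be the one of $Y_\ell,R_\ell$ that is not used in $S^c$. Given $J$, the map $\omega\mapsto(S^c,O,J,V)$ only exchanges coordinates. Hence it is a bijection that preserves $Q$.

On the event $\{B=c\}$ we have $S^c=S$. Moreover, $O_\ell=A_\ell$ if $c_\ell=1$, and $O_\ell=A'_\ell$ if $c_\ell=0$. Given $(S,T)$, the blocks are independent. We compute the conditional density of $(O_\ell,J_\ell,V_\ell)$ on the event $\{B_\ell=c_\ell\}$, with respect to the product of $P$ and the two uniform laws. For $c_\ell=1$ it is
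\begin{align}
\kappa f_T(Y_\ell)\cdot\frac{\one(V_\ell<\kappa f_T(Y_\ell))}{\kappa f_T(Y_\ell)}=\one\big(V_\ell<\kappa f_T(Y_\ell)\big).
\end{align}
For $c_\ell=0$ the point $A_\ell$ is integrated out, and the density is
\begin{align}
(1-\kappa\mu_T)\cdot\frac{1-\kappa f_T(Y_\ell)}{1-\kappa\bar f_\ell}\cdot\frac{\one(V_\ell\ge\kappa f_T(Y_\ell))}{1-\kappa f_T(Y_\ell)}
=\frac{1-\kappa\mu_T}{1-\kappa\bar f_\ell}\,\one\big(V_\ell\ge\kappa f_T(Y_\ell)\big).
\end{align}
The product over $\ell$ equals $\one(B(T,\omega)=c)/W$. Multiplying by $W\varphi$, integrating, and summing over $c$ proves~\eqref{eq.com}.

Taking $\varphi=\one(N=0)$ shows that $N>0$ almost surely. The choices $\varphi=\one(N>0)/N$ and $\varphi=1$ give
\begin{align}\label{eq.evalue}
\E[W/N]=Q(N>0)\le1,\qquad\E[W]=\E_Q[N].
\end{align}
If $\mu_T>\mu^+$, then $W>N/\beta$. By Markov's inequality, $\PP(\mu_T>\mu^+)\le\beta$ for every $P$.

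\medskip
\emph{Step 3: reducing the length to $\E[\ln(N/W)]$.}
Let $u$ be the number of $\ell$ with $B_\ell=0$. For $x\ge\mu_T$ we have $\ln W(x)-\ln W\ge\kappa u(x-\mu_T)$. Therefore
\begin{align}
\kappa u\,(\mu^+-\mu_T)_+\le\ln(1/\beta)+\big(\ln(N/W)\big)_+ .
\end{align}
Given $(S,T)$, the bits $B_\ell$ are independent with mean $\kappa\mu_T\le1/2$. Hoeffding's inequality gives $\PP(u<r/4)\le e^{-r/8}\le4/\lambda$. Also, $\E[(\ln(W/N))_+]\le\E[W/N]\le1$. Since $\mu^+-\mu_T\le1$, we obtain
\begin{align}\label{eq.excess}
\E[(\mu^+-\mu_T)_+]\le\frac4\lambda\left(\ln\frac1\beta+\E\left[\ln\frac NW\right]+2\right).
\end{align}

\medskip
\emph{Step 4: bounding the count by the information.}
Fix a prior $\Pi$ with density $g$ and $D=D(\Pi)<\infty$. For the analysis only, we complete $\omega$ to a supersample. Let $\Xi_1,\ldots,\Xi_m$ be i.i.d.\ with law $P$, and let $\varepsilon$ be uniform on $\{0,1\}^m$, all independent of the variables above. Identity~\eqref{eq.com} remains true when $(\Xi,\varepsilon)$ is appended to $\omega$ on both sides. Define
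\begin{align}
(\tX_{a,\varepsilon_a},\tX_{a,1-\varepsilon_a})=\begin{cases}(Y_\ell,R_\ell)&a=J_\ell,\\(X_a,\Xi_a)&\text{otherwise,}\end{cases}
\qquad
U^c_a=\begin{cases}\varepsilon_a\oplus c_\ell&a=J_\ell,\\\varepsilon_a&\text{otherwise.}\end{cases}
\end{align}
Then $U^c$ picks the sample $S^c$ out of $\tX$, and under $Q$ the array $\tX$ is i.i.d.\ with law $P$. Let $F$ be the array of values of $f_T$ on $\tX$, and write $g=g(\tX,U^B,F)$.

The pattern $B(t,\omega)$ depends on $t$ only through the values of $f_t$ on $\tX$, so we may denote it by $B(F,\omega)$. By~\eqref{eq.com}, $g>0$ almost surely, and
\begin{align}
\E\left[\frac{WN}{g}\right]
&=\E_Q\left[N\sum_c\int\frac{\one(B(F,\omega)=c)}{g(\tX,U^c,F)}\,P_{F|\tX,U}(dF|\tX,U^c)\right]\\
&\le\E_Q\left[N\sum_c\Pi\big(\{F:B(F,\omega)=c\}\,\big|\,\tX\big)\right]=\E_Q[N]=\E[W].\label{eq.key}
\end{align}
The last sum over $c$ equals one because $\Pi$ does not depend on $U^c$.

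Next we compare the law of $(\tX,U^B,T)$ with that of the supersample experiment. Let $S^*$ be the half of $\tX$ not picked by $U^B$. The vector $U^B$ is uniform and independent of $(S,S^*,T)$. Condition on $(S,T)$ and consider block $\ell$. If $B_\ell=0$, which has probability $1-\kappa\mu_T$, the entries of $S^*$ in the block are i.i.d.\ with law $P$. If $B_\ell=1$, one uniformly chosen entry is $A_\ell$, which was accepted with probability $\kappa f_T(A_\ell)$. Hence, writing $\bar f^*_\ell$ for the mean of $f_T$ over block $\ell$ of $S^*$, the law of $(\tX,U^B,T)$ has density
\begin{align}
\Lambda=\prod_{\ell=1}^r\big(1+\kappa(\bar f^*_\ell-\mu_T)\big)
\end{align}
with respect to the supersample experiment. Every $f_t$ has variance at most $v$, so
\begin{align}\label{eq.Lambda}
\E\left[\frac{g^{q-1}}{\Lambda}\right]=e^{(q-1)D},\qquad
\E[\Lambda]=\Es[\Lambda^2]\le\left(1+\frac{\kappa^2v}{b}\right)^r\le e^{\lambda^2v/m_0}.
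\end{align}
The denominator here is $m_0$ rather than $r$, because each inserted point is hidden among $b$ positions.

Since $(p-1)(q-1)=1$,
\begin{align}
\ln\frac NW=\ln\frac{WN}{g}+(p-1)\ln\frac{g^{q-1}}{\Lambda}+(p-1)\ln\Lambda-2\ln W .
\end{align}
Apply Jensen's inequality to the first three terms, and use~\eqref{eq.key} and~\eqref{eq.Lambda}. This gives
\begin{align}\label{eq.three}
\E\left[\ln\frac NW\right]\le\ln\E[W]+D+\frac{(p-1)\lambda^2v}{m_0}-2\,\E[\ln W].
\end{align}

It remains to bound the two terms in $W$. Let $Z=m_0^{-1}\sum_{a\le m_0}f_T(X_a)-\mu_T$, and let $\hat v$ be the empirical variance of $f_T(X_1),\ldots,f_T(X_{m_0})$, normalized by $m_0$. First,
\begin{align}
\E[W|S,T]=\prod_{\ell=1}^r\big(1+\kappa(\mu_T-\bar f_\ell)\big)\le e^{-\lambda Z}.
\end{align}
Second, for $x,y\in[1/2,1]$ we have $x\ln(x/y)\le x(x-y)/y\le(x-y)+2(x-y)^2$. Thus
\begin{align}
-\E[\ln W|S,T]=\sum_{\ell=1}^r(1-\kappa\mu_T)\ln\frac{1-\kappa\mu_T}{1-\kappa\bar f_\ell}\le\lambda Z+2\kappa^2\sum_{\ell=1}^r(\bar f_\ell-\mu_T)^2 .
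\end{align}
We now average over the partition. Each block is a sample of size $b$ drawn without replacement, so $(\bar f_\ell-\mu_T)^2$ has mean at most $Z^2+\hat v/b$. Also $2\kappa^2rZ^2\le\lambda|Z|$. Hence $-\E[\ln W]\le2\lambda\E|Z|+2\lambda^2\E[\hat v]/m_0$, and~\eqref{eq.three} becomes
\begin{align}\label{eq.sym}
\E\left[\ln\frac NW\right]\le D+5\ln\E\big[e^{\lambda|Z|}\big]+\frac{\lambda^2}{m_0}\big((p-1)v+4\E[\hat v]\big).
\end{align}
Suppose that $\lambda\le r/(6p)$. Then $\lambda\le m_0/(6p)$, and Lemma~\ref{lem.moments} bounds the right side of~\eqref{eq.sym} by
\begin{align}
D+5\ln2+\frac{5D}{p}+\frac{24\lambda^2D}{m_0^2}+\frac{(31p+7)\lambda^2v}{m_0}\le7D+4+\frac{76p\lambda^2v}{m}.
\end{align}
We take the infimum over $\Pi$ and substitute in~\eqref{eq.excess}. For $\lambda\le r/(6p)$ this yields
\begin{align}\label{eq.oneside}
\E[(\mu^+-\mu_T)_+]\le\frac4\lambda\left(\ln\frac1\beta+7\cI_q+6\right)+\frac{304\,p\lambda v}{m}.
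\end{align}

A lower limit $\mu^-$ is obtained by applying Step 1 to the statistics $1-f_t$ and subtracting the result from one. This replacement does not change $\cI_q$, the variances of the statistics, $|Z|$ or $\hat v$. So~\eqref{eq.sym} holds with the same right side, and $\E[(\mu_T-\mu^-)_+]$ also obeys~\eqref{eq.oneside}.

\medskip
\emph{Step 5: choice of $\lambda$.}
Put $\lambda_0=\min\{r/2,\sqrt{m/v}\}$. For every integer $k$ with $1/2\le2^k\lambda_0\le r/2$, compute the limits $\mu_k^\pm$ with $\lambda=2^k\lambda_0$ and $\beta=\beta_k=2^{-|k|}\alpha/6$. The same holdout is used each time. Let
\begin{align}
\cC=\Big[\max_k\mu_k^-,\ \min_k\mu_k^+\Big].
\end{align}
Since $2\sum_k\beta_k\le\alpha$, this interval is honest. For every $k$ we have $|\cC|\le(\mu_k^+-\mu_T)_++(\mu_T-\mu_k^-)_+$.

Put $\gamma=\Gamma_q/p\ge1$ and
\begin{align}
\lambda^*=\min\left\{\sqrt{\frac{\gamma m}{pv}},\ \frac r{6p}\right\},\qquad\text{so that}\qquad
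\frac\gamma{\lambda^*}=\max\left\{\sqrt{\frac{v\Gamma_q}m},\ \frac{6\Gamma_q}r\right\}.
\end{align}
If $\lambda^*<1$, then~\eqref{eq.main} follows from $|\cC|\le1$. Otherwise choose $k$ with $\lambda^*/2<2^k\lambda_0\le\lambda^*$. If $k>0$, then $\lambda_0=\sqrt{m/v}$ and $2^k\le\sqrt\gamma$. If $k\le0$, then $2^{|k|}\le2\lambda_0/\lambda^*\le6p$. In both cases $\ln(1/\beta_k)\le4\gamma$. The right side of~\eqref{eq.oneside} is then at most $136\gamma/\lambda^*+304\sqrt{v\Gamma_q/m}$, which proves~\eqref{eq.main}.
\end{proof}

A single sublinear holdout serves every level of information.

\begin{corollary}\label{cor.twothirds}
Let $(m^2\ln(4/\alpha))^{1/3}\le r\le m$. For every family of $[0,1]$-valued statistics and every rule, there is an interval with $2r$ holdout points, honest at level $\alpha$, such that $\E|\cC|\le K\sqrt{\Gamma_q/m}$ for every $P$ and every $q>1$.
\end{corollary}

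\begin{proof}
Intersect two intervals of level $\alpha/2$: that of Theorem~\ref{thm.main} with $v=1$, and Hoeffding's interval from the holdout, whose length is $\sqrt{\ln(4/\alpha)/r}$. Halving $\alpha$ at most doubles $\Gamma_q$. If $\Gamma_q\le r^2/m$, then $\Gamma_q/r\le\sqrt{\Gamma_q/m}$. Otherwise, $\ln(4/\alpha)/r\le r^2/m^2\le\Gamma_q/m$.
\end{proof}

We next allow unbounded statistics. Let $\mathcal P_{\psi,\sigma}$ be the set of laws $P$ with $\E[\psi(f_t(X_1)/\sigma)]\le1$ for all $t$. The definition of $\cI_q$ is unchanged.

\begin{corollary}\label{cor.orlicz}
Let $\psi$ be an Orlicz function with $\psi(x)\ge x^2$ for $x\ge1$, let $\sigma>0$, and let $1\le r\le m$. For every family of nonnegative statistics and every rule, there is an interval with $2r$ holdout points such that, for every $P\in\mathcal P_{\psi,\sigma}$ and every $q>1$, we have $\PP(\mu_T\in\cC)\ge1-\alpha$ and
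\begin{align}
\E|\cC|\le K\sigma\left(\sqrt{\frac{\Gamma_q}{m}}+\Gamma_q\,\frac{\psi^{-1}(r)}{r}\right).
\end{align}
\end{corollary}

\begin{proof}
Put $M=\sigma\psi^{-1}(r)$. By convexity, $\psi(x/\sigma)\ge rx/M$ for $x>M$. So truncating $f_t$ at $M$ lowers its mean by at most $M/r$. Moreover, $\E[f_t(X_1)^2]\le2\sigma^2$, and by data processing truncation does not increase $\cI_q$. Apply Theorem~\ref{thm.main} to $\min\{f_t,M\}/M$ with $v=\min\{1,2\sigma^2/M^2\}$. Multiply the interval by $M$, and add $M/r$ to its upper endpoint.
\end{proof}

We turn to lower bounds. Both compare two mixtures of laws, as is usual for honest confidence intervals~\cite{Low}. The first shows that a term of order $1/r$ is needed. It uses Shamir's secret sharing~\cite{Shamir} to hide a subpopulation until enough of its members have been sampled. Parities play a similar role, without a holdout, in~\cite{GNSW}.

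\begin{theorem}\label{thm.holdout}
There is a universal constant $G_0$ such that, for all integers $G_0\le G\le r\le m/16$, there are $\{0,1\}$-valued statistics and a deterministic rule with the following property. For every interval that uses $2r$ holdout points and is honest at level $\alpha\le1/4$, there is a law $P$ under which $T$ lies almost surely in a set of size at most $m^{6G}$, and
\begin{align}\label{eq.lower}
\PP\left(|\cC|\ge\frac{\sqrt G}{512\,r}\right)\ge\frac14 .
\end{align}
For any Orlicz function $\psi$, the conclusion persists if the statistics and the threshold in~\eqref{eq.lower} are multiplied by $\sigma\psi^{-1}(r/G)/2$, coverage is required only on $\mathcal P_{\psi,\sigma}$, and $P$ must belong to $\mathcal P_{\psi,\sigma}$.
\end{theorem}

\begin{proof}
Put $d=\lfloor m/(8r)\rfloor\ge2$ and $w=d/m$, so that $1/(16r)\le w\le1/(8r)$. Let $\mathbb F$ be a large finite field and $n$ a large integer. Equip $\mathbb V=\mathbb F^{\mathbb N}$ with the uniform product measure, which has no atoms. By a polynomial we mean a map $\mathbb F\to\mathbb V$ of degree at most $d-2$ with coefficients in $\mathbb V$.

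\medskip
\emph{The laws.}
A law $P$ is specified by weights $w_1,\ldots,w_n\in[0,w]$ and polynomials $h_1,\ldots,h_n$. An observation is $(x,y_1,\ldots,y_n)$, where $x$ is uniform on $\mathbb F$. Independently of $x$ and independently for each $i$, the observation is a \emph{member} of group $i$ with probability $w_i$. If it is a member, then $y_i=h_i(x)$. Otherwise $y_i$ is an independent uniform element of $\mathbb V$.

\medskip
\emph{The rule.}
An index $t$ is a list of at most $2G$ pairs $(i,h)$, and $f_t$ is the indicator that $y_i=h(x)$ for some pair on the list. Suppose the values of $x$ in the sample are distinct. Almost surely, $d$ points $(x,y_i)$ lie on one polynomial only if all of them are members of group $i$, because any one of the $d$ values of $y_i$ is then determined by the others. So the groups with exactly $d$ members in $S$, and their polynomials, can be read off from $S$. The rule returns this list. It returns the empty list if the values of $x$ are not distinct or if there are more than $2G$ such groups. Then, almost surely,
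\begin{align}\label{eq.mulist}
\mu_T=1-\prod_{i\text{ on the list}}(1-w_i).
\end{align}

\medskip
\emph{Two mixtures.}
Let $\rho=\PP(\mathrm{Bin}(m,w)=d)$. Since $d$ is the mode, $\rho\ge1/(m+1)$. Put $k=G/\rho$ and $\nu=\sqrt G/8$. Draw all coefficients of all polynomials independently and uniformly. Independently, call each group \emph{heavy} with probability $k/n$, and give heavy groups weight $w$. The other groups are \emph{light}. They have weight $0$ under the first mixture $\PP_0$. Under the second mixture $\PP_1$ they have weight $w'$, where $n\binom md(w')^d=\nu$. Note that $w'\to0$ as $n\to\infty$.

For $j\ge d$, let $N_j$ be the number of groups with exactly $j$ members among all $m+2r$ observations. Condition on the values of $x$, assumed distinct, and on $(N_j)_{j\ge d}$. The data then have the same law under both mixtures. Indeed, the groups counted by the $N_j$ and their sets of members are uniformly distributed. Every other group has i.i.d.\ uniform values $y_i$, because a uniform polynomial takes independent uniform values at any $d-1$ distinct points.

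As $n\to\infty$, the vector $(N_j)_{j\ge d}$ converges in total variation to a vector of independent Poisson variables. For $j>d$ the limiting means agree under the two mixtures. For $j=d$ they are $\eta$ and $\eta+\nu'$, where
\begin{align}
\eta\ge k\rho(1-w)^{2r}\ge\frac{3G}4,\qquad\nu'=\nu\,\frac{\binom{m+2r}{d}}{\binom md}\le\frac{4\nu}3 .
\end{align}
The last inequality holds because a uniform $d$-subset of all the observations meets the holdout with probability at most $2rd/m\le1/4$. The relative entropy of $\mathrm{Poi}(\eta+\nu')$ with respect to $\mathrm{Poi}(\eta)$ is at most $\nu'^2/(2\eta)$. By Pinsker's inequality, their total variation distance is at most $\nu'/(2\sqrt\eta)<0.097$. Hence, for large $n$ and $|\mathbb F|$, the laws of the data under $\PP_0$ and $\PP_1$ are within $0.1$ in total variation.

\medskip
\emph{Separation of the targets.}
Let $|T|$ be the length of the list, and put $\mu^\circ=1-(1-w)^{|T|}$, which is observable. Under $\PP_0$, \eqref{eq.mulist} gives $\mu_T=\mu^\circ$.

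Under $\PP_1$, the numbers of heavy and of light groups with exactly $d$ members in $S$ converge in law to $\mathrm{Poi}(G)$ and $\mathrm{Poi}(\nu)$. Take $G_0$, $n$ and $|\mathbb F|$ large. By Chebyshev's inequality, with probability at least $0.95$ the returned list contains $j\ge\nu/2$ light groups. On this event, using $2Gw\le1/4$ and taking $n$ large,
\begin{align}
\mu^\circ-\mu_T\ge(1-w)^{|T|-j}-(1-w)^{|T|}-2Gw'\ge jw(1-2Gw)-2Gw'\ge\frac{\nu w}{4}.
\end{align}
Let $\mathcal A$ be the event that $\cC$ contains a point not exceeding $\mu^\circ-\nu w/4$. Honesty gives $\PP_1(\mathcal A)\ge0.7$, and hence $\PP_0(\mathcal A)\ge0.6$. It also gives $\PP_0(\mu^\circ\in\cC)\ge0.75$. Therefore $\PP_0(|\cC|\ge\nu w/4)\ge0.35$, and $\nu w/4\ge\sqrt G/(512r)$.

By Markov's inequality, there are more than $20k$ heavy groups with probability at most $0.05$. So some law $P$ in the first mixture has at most $20k$ heavy groups and satisfies~\eqref{eq.lower}. Under this law only heavy groups appear on the list. Since $k\le G(m+1)$, the index $T$ takes at most $(20k+1)^{2G}\le m^{6G}$ values.

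Finally, under every law used above, each $f_t$ is nonzero with probability at most $2Gw\le G/(4r)$. Since $\psi(\psi^{-1}(r/G)/2)\le r/G$, all these laws belong to $\mathcal P_{\psi,\sigma}$ after the stated rescaling.
\end{proof}

The last theorem shows that $\cI_q$ cannot be replaced by the Shannon entropy in Theorem~\ref{thm.main}. It therefore cannot be replaced by the mutual information or by the conditional mutual information of~\cite{SZ} either, since both are at most $H(T)$.

\begin{theorem}\label{thm.shannon}
For all sufficiently large $m$ and all $1\le r\le m/\ln^3m$, there are finitely many $\{0,1\}$-valued statistics and a deterministic rule with the following property. For every interval that uses $2r$ holdout points and is honest at level $\alpha\le1/20$, there is a law $P$ under which $H(T)\le\ln m$ and
\begin{align}
\PP\left(|\cC|\ge\frac1{5000\sqrt r\,\ln m}\right)\ge\frac1{100}.
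\end{align}
\end{theorem}

\begin{proof}
Let $\phi$ and $\Phi$ be the standard normal density and distribution function. Put
\begin{align}
h=\frac{\sqrt{m/r}}{1000\ln m},\quad L=1000\,h\ln h,\quad\delta=\frac1{100h},\quad\tau=\sqrt{\frac{2r}m},\quad n=\left\lceil\frac{h^{-5}}{\phi(L)}\right\rceil .
\end{align}
As $m\to\infty$ we have $h\to\infty$ uniformly in $r$, and all limits below are taken in this sense. Note that $\tau L\le1$ and $L\delta=10\ln h$, and that $\eta=n\phi(L)$ lies in $[h^{-5},2h^{-5}]$.

Take $P=\mathcal N(\theta/\sqrt m,I_n)$ and $f_i(x)=\one(x_i>0)$, so that $\mu_i=\Phi(\theta_i/\sqrt m)$. The normalized sums $Y\sim\mathcal N(\theta,I_n)$ of the sample and $Y'\sim\mathcal N(\tau\theta,I_n)$ of the holdout are sufficient for $\theta$. The rule selects the smallest positive coordinate of $Y$, and selects $1$ if there is none.

Define $k=\sqrt{2\pi}\,h$ and $\epsilon=h/(n\phi(h))$. Both $k/n$ and $\epsilon$ tend to zero. Under $\PP_0$ the $\theta_i$ are i.i.d., equal to $0$ with probability $k/n$ and to $-L$ otherwise. Under $\PP_1$ each of them is independently replaced by $-h$ with probability $\epsilon$. The coordinates at $-L$ are almost never selected, but they conceal the coordinates at $-h$. We will use the identities
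\begin{align}\label{eq.intens}
k\phi(y)=he^{-y^2/2},\qquad n\epsilon\phi(y+h)=he^{-hy-y^2/2},\qquad n\phi(y+L)=\eta e^{-Ly-y^2/2}.
\end{align}

\medskip
\emph{The mixtures are close.}
Let $g_0$ be the density of $(Y_1,Y'_1)$ under $\PP_0$, and let $g_h(y,y')=\phi(y+h)\phi(y'+\tau h)$. By independence of the coordinates, the $\chi^2$ divergence between the laws of the data satisfies
\begin{align}
\ln\big(1+\chi^2(\PP_1\|\PP_0)\big)\le\iint\frac{(n\epsilon g_h)^2}{ng_0}\,dy\,dy' .
\end{align}
For $y\ge-\delta$ use $ng_0\ge k\phi(y)\phi(y')$. For $y<-\delta$ use $ng_0\ge\frac n2\phi(y+L)\phi(y'+\tau L)$. By~\eqref{eq.intens} and the identity $\int\phi(y'+s)^2/\phi(y'+s')\,dy'=e^{(s-s')^2}$, the double integral is at most
\begin{align}
e^{\tau^2h^2}\int_{-\delta}^\infty he^{-2hy}\,dy+\frac{2eh^2}{\eta}\int_{-\infty}^{-\delta}e^{(L-2h)y}\,dy=\frac{e^{0.02}}2+o(1).
\end{align}
Here we used $\tau h\le h/L\to0$ and $e^{-L\delta}=h^{-10}$. Thus $\chi^2(\PP_1\|\PP_0)\le0.7$ for large $m$.

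\medskip
\emph{The targets differ.}
Let $\pi(y)=\PP_1(0<Y_1<y)$. By~\eqref{eq.intens}, $n\pi(x/h)\to x+1-e^{-x}$ for each $x>0$. Substituting $y=x/h$ and using Fatou's lemma,
\begin{align}
\PP_1(\theta_T=-h)&\ge\int_0^\infty he^{-hy-y^2/2}(1-\pi(y))^{n-1}dy\\
&\ge\int_0^\infty e^{-2x-1+e^{-x}}dx-o(1)=e^{-1}-o(1).
\end{align}
Let $\mathcal A=\{\Phi(-h/\sqrt m)\in\cC\}$. By honesty, $\PP_1(\mathcal A)\ge0.31$ for large $m$. The Cauchy--Schwarz inequality gives $\PP_1(\mathcal A)\le\PP_0(\mathcal A)+\sqrt{0.7\,\PP_0(\mathcal A)}$, which forces $\PP_0(\mathcal A)\ge0.07$.

Let $\mathcal E$ be the event that $Y_i>0$ for some $i$ with $\theta_i=-L$. For every $\theta$, its probability is at most $\eta/L\to0$. Under $\PP_0$, some $i$ with $\theta_i=0$ has $Y_i>0$ with probability tending to one. So $\PP_0(\theta_T=0)\to1$, and honesty gives $\PP_0(1/2\in\cC)\ge0.95-o(1)$. Also, with $\PP_0$-probability tending to one, at most $2k$ of the $\theta_i$ vanish.

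Hence there is a $\theta\in\{0,-L\}^n$ with at most $2k$ zero coordinates at which $\cC$ contains both $1/2$ and $\Phi(-h/\sqrt m)$ with probability at least $0.01$. These two points are at distance at least $\phi(1)h/\sqrt m\ge1/(5000\sqrt r\ln m)$. At this $\theta$, the index $T$ takes at most $2k+1$ values outside $\mathcal E$. Since $\ln n\le L^2$ and $\eta L\to0$,
\begin{align}
H(T)\le\ln2+\ln(2k+1)+\frac\eta L\ln n\le\ln m
\end{align}
for large $m$.
\end{proof}

\subsection{Discussions}

Fix $q$ and $\alpha\le1/4$, and consider the laws under which $\cI_q\le6G_0\ln m$. An analyst who knew this bound could report an interval of length $O(\sqrt{\ln m/m})$. By Theorem~\ref{thm.main}, an honest interval achieves this expected length with $r$ of order $\sqrt{m\ln m}$. The usual interval from the same holdout has length of order $(m\ln m)^{-1/4}$. By Theorem~\ref{thm.holdout} with $G=G_0$, no method achieves this length for all rules unless $r$ is at least of order $\sqrt{m/\ln m}$.

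For unbounded statistics, the quantity $\sigma\psi^{-1}(r)$ in Corollary~\ref{cor.orlicz} is the classical Orlicz maximal inequality for $r$ variables. Convexity gives $\psi^{-1}(r/G_0)\ge\psi^{-1}(r)/G_0$. So Theorem~\ref{thm.holdout} shows that, at logarithmic information, the second term in Corollary~\ref{cor.orlicz} is sharp up to a factor of order $\ln m$. For $\psi(x)=x^s$ with $s>2$, the worst-case holdout size needed is $m^{s/(2s-2)}$ up to logarithmic factors.

For a deterministic rule, $N$ is the number of fixed points of the map $c\mapsto B(T(S^c),\omega)$. It can be computed with at most $2^r$ runs of the rule. If there are $n$ candidates, then $N=\sum_tP_{T|S}(t|S^{B(t,\omega)})$, and $n$ runs suffice. Any upper bound on $N$ preserves coverage. We have no efficient algorithm for general rules. Coverage holds on average over $T$, not conditionally on it.

We have not determined the exact dependence of the holdout term on the information. At information of order $G\ln m$, the upper bound is of order $G\ln m/r$ and the lower bound is of order $\sqrt G/r$. Accordingly, the exponent of the smallest holdout that serves all information levels at once lies between $1/2$ and $2/3$, and its value remains open.

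\appendix
\section{Auxiliary lemmas}\label{sec.aux}

\begin{lemma}\label{lem.twopoint}
For $x,y\in[0,1]$ and $|s|\le1/6$,
\begin{align}
e^{s(x-y)-6s^2x^2}+e^{s(y-x)-6s^2y^2}\le2 .
\end{align}
\end{lemma}

\begin{proof}
Call the two exponents $z_1$ and $z_2$. Both are at most $1$, so $e^{z_i}\le1+z_i+z_i^2$. We have $z_1+z_2=-6s^2(x^2+y^2)$. Moreover, $|z_1|\le|s|(|x-y|+x)$ and $|z_2|\le|s|(|x-y|+y)$. Since $(x-y)^2\le x^2+y^2$, it follows that $z_1^2+z_2^2\le6s^2(x^2+y^2)$.
\end{proof}

\begin{lemma}\label{lem.moments}
Suppose $0\le f_t\le1$ and $\E[f_t(X_1)^2]\le v$ for all $t$. Let $D=D(\Pi)$ for some prior $\Pi$, and let $m_0$, $Z$ and $\hat v$ be as in the proof of Theorem~\ref{thm.main}. For $0<\lambda\le m_0/(6p)$,
\begin{align}
\ln\E\big[e^{\lambda|Z|}\big]\le\ln2+\frac Dp+\frac{6p\lambda^2v}{m_0},\qquad\E[\hat v]\le2v+\frac{6D}{m_0}.
\end{align}
\end{lemma}

\begin{proof}
Both quantities depend only on the law of $(S,T)$, so we work in the supersample experiment. Put $y_a=F_{a,U_a}$ and $x_a=F_{a,1-U_a}$. For $|s|\le1/6$ let
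\begin{align}
\Psi=\sum_{a\le m_0}\big(s(x_a-y_a)-6s^2x_a^2\big).
\end{align}
Under $\E^\circ$, the bits $U_a$ are independent and uniform given $F$. So Lemma~\ref{lem.twopoint} gives $\E^\circ[e^\Psi]\le1$, and~\eqref{eq.holder} gives $\Es[e^{\Psi/p}]\le e^{D/p}$. Given $(S,T)$, the mean of $\Psi$ is at least $-sm_0Z-6s^2m_0v$. Take $s=\mp p\lambda/m_0$ and apply Jensen's inequality conditionally on $(S,T)$. This gives
\begin{align}
\E[e^{\pm\lambda Z}]\le e^{D/p+6p\lambda^2v/m_0},
\end{align}
which proves the first claim.

For the second claim, repeat the argument with $x_a^2,y_a^2$ in place of $x_a,y_a$ and with $s=-1/6$. Jensen's inequality gives $\frac16\sum_{a\le m_0}\Es[y_a^2-x_a^2-x_a^4]\le D$. Now use $\Es[x_a^4]\le\Es[x_a^2]\le v$ and $\hat v\le m_0^{-1}\sum_{a\le m_0}y_a^2$.
\end{proof}

\section{Proofs of known information bounds}\label{sec.known}

\subsection{Proof of Lemma~\ref{lem.jhw}}
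Write $\E[Z_T]=\sum_t\E[Z_tP_{T|S}(t|S)]$ and apply H\"older's inequality to each term.

\subsection{Proof of Lemma~\ref{lem.oracle}}
Fix a prior $\Pi$, and let $\Delta=m^{-1}\sum_a(F_{a,U_a}-F_{a,1-U_a})$. Then $\Es[\Delta|S,T]=Z_T$, and $\E^\circ[e^{s\Delta}]\le e^{s^2/(2m)}$ for all real $s$. By Jensen's inequality and~\eqref{eq.holder},
\begin{align}
\E[e^{\pm\lambda Z_T}]\le\Es[e^{\pm\lambda\Delta}]\le\exp\left(\frac{D(\Pi)}p+\frac{p\lambda^2}{2m}\right).
\end{align}
Markov's inequality with $\lambda=mx/p$ gives $\PP(|Z_T|>x)\le2e^{(D(\Pi)-mx^2/2)/p}$. Take the infimum over $\Pi$ and solve for $x$.

\subsection{Proof of Lemma~\ref{lem.info}}
For (a), let $\pi(t)$ be the probability vector proportional to $\norm{P_{T|S}(t|S)}_q$. Then
\begin{align}
\frac1{q-1}\ln\E\left[\left(\frac{P_{T|S}(T|S)}{\pi(T)}\right)^{q-1}\right]=p\ln\sum_t\norm{P_{T|S}(t|S)}_q=I_q(S;T).
\end{align}
Let $\Pi(\cdot|\tX)$ be the law of the values of $f_{T'}$ on $\tX$, where $T'\sim\pi$. Data processing gives $D(\Pi)\le I_q(S;T)$. The other two inequalities follow from $\norm{P_{T|S}(t|S)}_q^q\le P_T(t)$ and from concavity of $x^{1/q}$.

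In (b) and (c), given $\tX$, the array $F$ almost surely takes at most $(2m+1)^d$ values. In (b) this is Sauer's lemma~\cite{Sauer}, and in (c) it follows by counting the choices of sample points. The uniform prior on these values has $g\le(2m+1)^d$.

\begin{thebibliography}{99}

\bibitem{RZ} D. Russo and J. Zou, ``How much does your data exploration overfit? Controlling bias via information usage,'' arXiv:1511.05219, 2015.

\bibitem{XR} A. Xu and M. Raginsky, ``Information-theoretic analysis of generalization capability of learning algorithms,'' in \emph{Advances in Neural Information Processing Systems}, 2017.

\bibitem{JHW} J. Jiao, Y. Han, and T. Weissman, ``Generalizations of maximal inequalities to arbitrary selection rules,'' arXiv preprint, August 2017.

\bibitem{Sibson} R. Sibson, ``Information radius,'' \emph{Z. Wahrscheinlichkeitstheorie verw. Gebiete}, vol.~14, 1969.

\bibitem{EGI} A. R. Esposito, M. Gastpar, and I. Issa, ``Generalization error bounds via R\'enyi-, $f$-divergences and maximal leakage,'' \emph{IEEE Trans. Inf. Theory}, vol.~67, 2021.

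\bibitem{SZ} T. Steinke and L. Zakynthinou, ``Reasoning about generalization via conditional mutual information,'' in \emph{Conference on Learning Theory}, 2020.

\bibitem{HD} F. Hellstr\"om and G. Durisi, ``Generalization bounds via information density and conditional information density,'' \emph{IEEE J. Sel. Areas Inf. Theory}, vol.~1, 2020.

\bibitem{Liu} J. Liu, ``Simple and sharp generalization bounds via lifting,'' arXiv:2508.18682, 2025.

\bibitem{Banerjee} S. Banerjee, ``A leakage bound for confidence sets after black-box selection,'' arXiv:2604.26706, 2026.

\bibitem{Catoni} O. Catoni, \emph{PAC-Bayesian Supervised Classification: The Thermodynamics of Statistical Learning}. IMS Lecture Notes--Monograph Series, vol.~56, 2007.

\bibitem{DR} G. K. Dziugaite and D. M. Roy, ``Data-dependent PAC-Bayes priors via differential privacy,'' in \emph{Advances in Neural Information Processing Systems}, 2018.

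\bibitem{DHGAR} G. K. Dziugaite, K. Hsu, W. Gharbieh, G. Arpino, and D. M. Roy, ``On the role of data in PAC-Bayes bounds,'' in \emph{Artificial Intelligence and Statistics}, 2021.

\bibitem{ZF1} T. Zrnic and W. Fithian, ``Locally simultaneous inference,'' arXiv:2212.09009, 2022.

\bibitem{ZF2} T. Zrnic and W. Fithian, ``A flexible defense against the winner's curse,'' arXiv:2411.18569, 2024.

\bibitem{Eff} ``Adapting to effective multiplicity in the winner's curse problem,'' arXiv:2612.38403, 2026.

\bibitem{GNSW} M. Gastpar, I. Nachum, J. Shafer, and T. Weinberger, ``Which algorithms have tight generalization bounds?'' arXiv:2410.01969, 2024.

\bibitem{vEH} T. van Erven and P. Harremo\"es, ``R\'enyi divergence and Kullback--Leibler divergence,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, 2014.

\bibitem{KL} R. M. Karp and M. Luby, ``Monte-Carlo algorithms for enumeration and reliability problems,'' in \emph{Symposium on Foundations of Computer Science}, 1983.

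\bibitem{WR} I. Waudby-Smith and A. Ramdas, ``Estimating means of bounded random variables by betting,'' \emph{J. R. Stat. Soc. Ser. B}, vol.~86, 2024.

\bibitem{Low} M. G. Low, ``On nonparametric confidence intervals,'' \emph{Ann. Statist.}, vol.~25, 1997.

\bibitem{Shamir} A. Shamir, ``How to share a secret,'' \emph{Commun. ACM}, vol.~22, 1979.

\bibitem{Sauer} N. Sauer, ``On the density of families of sets,'' \emph{J. Combin. Theory Ser. A}, vol.~13, 1972.

\end{thebibliography}

\end{document}
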